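# Memory Alone Can Break Convergence in the Zero-Sum Game for Pool-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how far the convergence guarantee for the robust zero-sum game (RZSG) algorithm of Zhu et al. can be extended. We treat its KL-regularized form, with a binary linear model and the hinge loss. RZSG queries according to an average of past uncertainties, and we show that this averaging alone can produce essentially arbitrary dynamics.

Fix any positive regularization parameter, any ratio of the two step sizes, and any continuous vector field pointing into the unit ball of $\mathbb R^m$. We construct a problem with $2m+3$ features and an initial model from which, for small steps and with high probability, a projection of the iterates approximately follows that field. The classification error follows its first coordinate. This lasts for a number of rounds linear in the pool size. The labels can be noiseless or exactly logistic, the optimum is sharp, and the same query rule without memory converges at rate $O(1/\sqrt T)$ from every start. For the population version of RZSG, we also determine the step-size ratio that guarantees convergence to stationary points, up to factors depending only on the regularization parameter.

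## 1 Introduction

Pool-based active learning (PAL) chooses which examples of a given pool to label. Zhu, Li, Wang, Gong and Yang [1] cast it as a game. One player trains a model by stochastic gradient steps. The other updates the query probabilities multiplicatively, using losses that the model predicts for the unlabeled examples.

Their Theorem 3 bounds the excess robust risk after $T$ rounds by $O(1/\sqrt T)$ plus a statistical term. They state that the same bound holds for the regularized form, which is the one they implement. The theorem assumes logistic labels, sharp minima, and a numerical inequality $MR\hat c\le1/2$.

For the hinge loss, this inequality forces the domain to be a single point (subsection 3.1). One would therefore like to know what survives without it. There is a natural candidate. Uncertainty sampling with a fixed weight function descends an *equivalent loss* [2, 3, 4], and the fixed points of the population version of RZSG are the stationary points of such a loss. So RZSG might at least find the optimum when that loss has no other stationary point.

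We show that even this fails, for the KL-regularized algorithm with the hinge loss.

- **Arbitrary dynamics.** On suitably constructed problems, and from a specified initial model, RZSG approximately follows any prescribed inward-pointing vector field. For example, on separable data its error can swing between 1% and 99% throughout a run of $\Omega(n)$ rounds, where $n$ is the pool size.
- **Memory is the cause.** On the same problems, the equivalent loss has only one stationary point, the optimum. Sampling by the current uncertainty finds it from every start.
- **A step-size threshold.** For features of norm at most $R$, the population iteration approaches stationary points if the query player's step is at least a large multiple of $R^2$ times the model's step. It can fail below a small multiple. Both multiples depend only on the regularization parameter.

## 2 Related Work

The closest work concerns the implicit objective of uncertainty sampling. Guillory et al. [2] relate active updates to non-convex losses. Mussmann and Liang [3] identify a smoothed zero-one loss and prove convergence to its stationary points. Liu and Li [4] develop the equivalent loss in general, including for pools. They also study momentum, and an integrability obstruction beyond scalar predictions. Raj and Bach [5] prove convergence of a particular rule on separable data.

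In this literature, the failure of a binary linear learner to reach the optimum is explained by sampling bias [6], which appears as a bad local minimum [3]. Our examples have no such minimum. We know of no earlier example in which the memory of the query rule is the obstruction.

Complicated dynamics are known in other games. Multiplicative updates can cycle in zero-sum games [7], non-convex min-max methods can have spurious attractors [8], and replicator dynamics in general matrix games can approximate arbitrary flows [9]. In our setting the loss and the query rule are fixed, and the game with true losses is convex-concave with a strongly concave regularizer.

We borrow three classical ideas. Differencing ridge functions to obtain polynomials is due to Leshno et al. [10]. The oscillator is analyzed by first-order averaging [11]. The circuit built from it uses parametric resonance and lock-in detection, both standard in physics.

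## 3 Memory in the Robust Game for PAL

Subsection 3.1 gives the setting and the idea, and subsection 3.2 defines the algorithms. Subsection 3.3 states the main theorem, and subsection 3.4 gives an example. The theorems are proved in the supplement.

### 3.1 Preliminaries and The Basic Idea

The pool $x_1,\dots,x_n$ is i.i.d. Each label $y_i\in\{\pm1\}$ is drawn when it is first queried and is then kept. The domain $\Omega$ is compact and convex. We assume throughout that, for all $w\in\Omega$ and all $x$ in the support,
$$|w^\top x|<1,\qquad \|x\|\le R.\tag{1}$$
The hinge loss is then $1-yw^\top x$. This is the regime suggested in the remark after Assumption 2 of [1].

Let $\bar\ell(w;x)$ be the conditional expected loss. For $\lambda>0$, the true risk and the regularized robust risk are
$$L(w)=\mathbb E\,\bar\ell(w;X),\qquad \mathcal R(w)=\max_p\Big\{\sum_ip_i\bar\ell(w;x_i)-\lambda\,\mathrm{KL}(p,\mathbb 1/n)\Big\}.$$

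We use two label models, each with a parameter $w_*\in\Omega$:

- *noiseless:* $Y=\operatorname{sign}(w_*^\top X)$;
- *logistic:* $\Pr(Y=y\mid X)=1/(1+e^{-yw_*^\top X})$.

In both, $\operatorname{err}(w)=\Pr(\operatorname{sign}w^\top X\ne\operatorname{sign}w_*^\top X)$.

In [1], $M$ bounds the loss, and $\hat c$ satisfies $\|w-\widehat w\|\le\hat c(\mathcal R(w)-\mathcal R(\widehat w))$ at the robust minimizer $\widehat w$. The hinge losses of the two labels sum to at least 2, so $M\ge1$. Also $\mathcal R$ is $R$-Lipschitz, so $R\hat c\ge1$ whenever $\Omega$ has two points. The condition $MR\hat c\le1/2$ must therefore be relaxed to cover this loss.

**The basic idea.** A query weight in RZSG is the exponential of a time average. Its Taylor expansion contains products of time averages, and a suitable pool can isolate these products. We use them in three ways.

1. One coordinate becomes a self-sustained oscillator.
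2. The desired vector field modulates small copies of this oscillation. A covariance term reads off their amplitudes and drives a group of slow coordinates. The reaction is negligible, because a slow coordinate has almost no covariance with the oscillator.
3. The variance of the oscillator pushes the model away from the optimum. This force vanishes when the model is at rest, so it need not create a spurious stationary point.

### 3.2 The Algorithms

RZSG has constant step sizes $\eta$ and $\alpha$, and starts from $w_1\in\Omega$ and the uniform vector $p_1$. In round $t$ it draws $i_t\sim p_t$, queries the label if necessary, and sets
$$w_{t+1}=\Pi_\Omega[w_t+\eta y_{i_t}x_{i_t}],\qquad p_{t+1,i}\propto\big(p_{t,i}e^{\alpha\hat v_i^t}\big)^{1/(1+\alpha\lambda)}.$$
The second formula is the KL proximal step of [1, subsection 3.4]. For a labeled example, $\hat v_i^t$ is its loss at $w_t$. For an unlabeled example, equations (5) and (6) of [1] give
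$$\hat v_i^t=1+\lambda f(w_t^\top x_i),\qquad f(z)=-\lambda^{-1}z\tanh(z/2).$$

Write $[w]$ for the point mass at $w$. Define the *memory* by
$$\mathsf M_1=0,\qquad \mathsf M_{t+1}=(1-\gamma)\mathsf M_t+\gamma[w_t],\qquad \gamma=\frac{\alpha\lambda}{1+\alpha\lambda}.$$
Up to normalization, an unlabeled example $x$ has weight $W(\mathsf M_t,x)=\exp\int f(w^\top x)\,d\mathsf M_t(w)$. On the same scale, every example has weight in $[e^{-1/\lambda},e^{1/\lambda}]$.

The **mean iteration** is the population version of RZSG:
$$w_{t+1}=\Pi_\Omega[w_t+\eta F(\mathsf M_t)],\qquad F(\mathsf M)=\frac{\mathbb E[W(\mathsf M,X)YX]}{\mathbb E\,W(\mathsf M,X)}.$$

**Memoryless sampling** keeps the model update of RZSG. It takes $p_{t,i}\propto\exp(\hat v_i/\lambda)$, with the observed or predicted loss $\hat v_i$ evaluated at the current $w_t$. Its population drift $F([w])$ is a positive multiple of $-\nabla J(w)$, where
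$$J(w)=-\mathbb E\Big[Y\int_0^{w^\top X}e^{f(z)}dz\Big]$$
is the equivalent loss of [4]. A point $w\in\Omega$ is *stationary* if $\nabla J(w)^\top(w'-w)\ge0$ for all $w'\in\Omega$.

### 3.3 Theoretical Analysis

An *inward field* is a continuous map $V$ from the closed unit ball of $\mathbb R^m$ to $\mathbb R^m$ with $r^\top V(r)<0$ whenever $\|r\|=1$. An *$\varepsilon$-trajectory* is a Lipschitz curve $\rho$ in that ball with $\|\dot\rho-V(\rho)\|\le\varepsilon$ almost everywhere.

**Theorem 1.** *Fix $\lambda,A,\varepsilon>0$, an inward field $V$, a point $r^\circ$ with $\|r^\circ\|<1$, and either label model. There exist a finitely supported distribution on $\mathbb R^{2m+3}$, a domain $\Omega$ satisfying (1), points $w_*,w^\circ\in\Omega$, a linear map $\Lambda$ with $\Lambda w^\circ=0$, and constants $\kappa,c_0,C>0$ with the following property. If $T\le c_0n$, then (a)–(c) hold for all pools outside an event of probability $Ce^{-c_0n}$.*

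*(a) For all $w\in\Omega$, both $L(w)-L(w_*)$ and $\mathcal R(w)-\mathcal R(w_*)$ are at least $c_0\|w-w_*\|$. The variable $\bar\ell(w_*;X)$ is constant, and $w_*$ is the only stationary point of $J$.*

*(b) From every $w_1\in\Omega$, both uniform sampling and memoryless sampling satisfy*
$$\frac1T\sum_{t\le T}\mathbb E[\mathcal R(w_t)-\mathcal R(w_*)]\le C\Big(\eta+\frac1{\eta T}\Big).$$

*(c) Run RZSG from $w_1=w^\circ$ with $\alpha\le c_0$ and $\eta=A\alpha$. With probability at least $1-CTe^{-c_0/\alpha}$, there is an $\varepsilon$-trajectory $\rho$ such that, for all $t\le T$,*
$$\big\|r^\circ+\Lambda w_t-\rho(\kappa\gamma(t-1))\big\|\le\varepsilon,\qquad \Big|\operatorname{err}(w_t)-\frac{1+\rho_1(\kappa\gamma(t-1))}2\Big|\le\varepsilon.\tag{2}$$
*On the same event, every convex combination of the iterates has excess robust risk at least $c_0$.*

*With the start and step sizes of (c), the mean iteration satisfies (2) for all $t\ge1$.*

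**Remark:** In the logistic model, part (a) gives all of Assumption 2 of [1] except $MR\hat c\le1/2$. The statistical error is zero, and so is the variance that governs the fast rate (8) of [1].

With $\alpha,\eta\propto T^{-1/2}$, as prescribed there, the failure probability in (c) tends to zero. Memoryless sampling then attains $O(1/\sqrt T)$, while RZSG keeps a constant excess risk. Each round reuses a label with probability at most $e^{2/\lambda}T/n$, so RZSG can spend $\Omega(n)$ labels in this way.

### 3.4 An Example

**Corollary 1.** *Fix $\lambda,A>0$ and $\varepsilon\in(0,1/2)$. There is a noiseless problem with seven features, satisfying (a) and (b), with the following property. In the setting of (c), and with the probability given there, the test error passes from at most $\varepsilon$ to at least $1-\varepsilon$ and back $\Omega(\alpha T)-O(1)$ times. For the mean iteration it does so infinitely often.*

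*Proof.* Put $a=1-\varepsilon$, $r^\circ=(a,0)$ and
$$V(r)=(-r_2,r_1)+(a^2-\|r\|^2)r.$$
Apply Theorem 1 with an accuracy $\varepsilon'$ much smaller than $\varepsilon$. In polar coordinates, the trajectory stays within $O(\varepsilon')$ of the circle of radius $a$ and has angular speed at least $1/2$. On each turn, (2) gives errors within $O(\varepsilon'+\gamma)$ of $\varepsilon/2$ and of $1-\varepsilon/2$. Decrease $c_0$ if necessary. ∎

## 4 The Ratio of the Step Sizes

Theorem 1 defeats any fixed ratio $\eta/\alpha$. A ratio adapted to the size of the features restores convergence of the mean iteration.

**Theorem 2.** *Fix $\lambda>0$ and consider the mean iteration with $\eta=A\alpha$.*

*(a) Assume (1), $\alpha\lambda\le1$ and $AR^2\le\lambda^2e^{-1/(2\lambda)}/6$. For any label distribution and any start,*
$$\sum_{t\ge1}\|w_{t+1}-w_t\|^2\le5e^{1/(2\lambda)}\eta,$$
*and every limit point is stationary for $J$.*

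*(b) There is a constant $C_\lambda$ with the following property. If $AR^2\ge C_\lambda$, there are a noiseless problem satisfying (1) and a start such that $J$ has a unique stationary point, but the iteration fails to converge for every sufficiently small $\alpha$.*

**Remark:** For fixed $\lambda$, the threshold is therefore $\alpha/\eta\asymp R^2$. On the problems of Theorem 1, a sufficiently small ratio $\eta/\alpha$ makes the mean iteration converge to $w_*$ from every start.

## 5 Conclusions

For KL-regularized RZSG with the hinge loss, a correct label model, a sharp optimum and the absence of spurious stationary points do not together imply convergence. The query player must also be fast enough relative to the model.

The examples are worst-case constructions, with small margins, a thin conical domain, a specified initial model and unoptimized constants. We have not treated the constrained or Euclidean forms of RZSG, the logistic loss, or the sharp dependence of the threshold on $\lambda$.

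# Supplement

## A Forces That a Pool Can Exert

Let $B$ be the closed ball of radius 5 in $\mathbb R^{2m+1}$. Let $\mathcal M$ be the set of nonnegative measures $\mathsf m$ on $B$ with total mass $\theta\le1$. Write $\overline\phi=\int\phi\,d\mathsf m$, without normalization. For $z\in I=[1/4,1/2]$ and $\|a\|\le1/20$, put
$$W_{z,a}(\mathsf m)=\exp\overline{f(z+a^\top u)}\le1.$$

A *list* $\chi$ is a finite family of triples $(\chi_l,z_l,a_l)$ with real $\chi_l$. Its tangential and normal forces are
$$G_\chi=\sum_l\chi_la_lW_{z_l,a_l},\qquad \nu_\chi=\sum_l\chi_lz_lW_{z_l,a_l}.$$
Let $\mathcal F$ be the linear space of uniform limits on $\mathcal M$ of tangential forces.

Fix $j\ge1$ and finitely many $z_l\in I$ and $\beta_l\in\mathbb R$. For a partition $\pi$ of $\{1,\dots,j\}$, put
$$C_\pi(\theta)=\sum_l\beta_le^{\theta f(z_l)}\prod_{S\in\pi}f^{(|S|)}(z_l).$$
The associated *bracket of degree $j$* is the linear map on homogeneous polynomials of degree $j$ given by
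$$\langle u_{i_1}\cdots u_{i_j}\rangle=\sum_\pi C_\pi(\theta)\prod_{S\in\pi}\overline{\textstyle\prod_{p\in S}u_{i_p}}.\tag{3}$$
It is well defined because $C_\pi$ depends only on the block sizes.

**Lemma 1.**

1. *Every continuous vector-valued function of $\theta\in[0,1]$ belongs to $\mathcal F$.*
2. *For every bracket of degree $j$ and every homogeneous polynomial $\Psi$ of degree $j+1$, we have $\langle\nabla\Psi\rangle\in\mathcal F$.*
3. *In every degree, some bracket has $\sum_\pi C_\pi(1)=1$.*
4. *For $j\in\{1,2,3,5\}$, the values $C_\pi(1)$ can be any function of the block sizes.*

*Proof.* For any vector $a$ and small $h\ne0$, the field $aW_{z,ha}$ is a tangential force. Each of its derivatives in $h$ is bounded uniformly on $\mathcal M$. Divided differences and Faà di Bruno's formula therefore show that $\mathcal F$ contains
$$a\,\partial_h^jW_{z,ha}\big|_{h=0}=a\,e^{\theta f(z)}\sum_\pi\prod_{S\in\pi}f^{(|S|)}(z)\,\overline{(a^\top u)^{|S|}}.$$

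For $j=0$ we obtain $ae^{\theta v}$ for all $v$ in an interval. Differencing in $v$ gives $a\theta^le^{\theta v}$ for every $l$, and the Weierstrass theorem proves part 1.

The display proves part 2 for $\Psi=(a^\top u)^{j+1}$, and these powers span the homogeneous polynomials. Part 3 holds because $\sum_\pi C_\pi(1)=\sum_l\beta_l(e^f)^{(j)}(z_l)$, and $e^f$ is analytic and not a polynomial.

For part 4, it suffices to show that the products $\prod_if^{(j_i)}$, indexed by the integer partitions of $j$, are linearly independent on $I$. A linear relation among them would extend analytically to the complex plane minus the poles of $f$. With $\vartheta(z)=\tanh(z/2)$,
$$f(z+2\pi\mathrm iN)=f(z)-2\pi\mathrm iN\vartheta(z)/\lambda\qquad(N\in\mathbb Z).$$
Taking the leading coefficient in $N$ gives a nontrivial relation among products $\prod_i\vartheta^{(j_i)}$ with the same number of factors.

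For $j\le3$ there is only one product for each number of factors. For $j=5$ there are two such pairs, with ratios $\vartheta'\vartheta^{(4)}/(\vartheta''\vartheta''')$ and $\vartheta'\vartheta'''/(\vartheta'')^2$. Both ratios tend to 1 as $z\to+\infty$. At the simple pole $\mathrm i\pi$ they tend to $2$ and $3/2$. Neither is constant, so there is no relation. ∎

Let $c$ denote the first coordinate of $u$, and $e_c$ the corresponding unit vector.

**Lemma 2.**

1. *For all $P_0,\varepsilon'>0$, some list has $\|G_\chi\|\le\varepsilon'$ on $\mathcal M$, and $|\nu_\chi-P_0(\overline{c^2}-\bar c^{\,2})|\le\varepsilon'$ whenever $\theta=1$.*
2. *The functions $\sigma\mapsto e^{f(\sigma z)}$, $z\in I$, span a dense subspace of $C[0,1]$.*

*Proof.* For part 1, the second derivative at $h=0$ of the pair of forces $(z,he_c)W_{z,he_c}$ is
$$e^{\theta f(z)}\big(zf''(z)\overline{c^2}+zf'(z)^2\bar c^{\,2},\ \ 2f'(z)\bar c\,e_c\big).$$
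It is a uniform limit of pairs $(\nu_\chi,G_\chi)$. It therefore suffices to show that $(0,1,-1)$ lies in the closed span, in $C[0,1]\times\mathbb R^2$, of the triples
$$\big(\theta\mapsto f'e^{\theta f},\ \ zf''e^f,\ \ zf'^2e^f\big),\qquad z\in I.$$

Suppose it does not. The Hahn–Banach theorem gives a functional annihilating these triples whose last two coefficients $\beta_1,\beta_2$ are not both zero. Dividing the resulting identity by $f'e^f$ gives
$$\mathcal E(f(z))=\beta_1zf''(z)/f'(z)+\beta_2zf'(z).$$
Here $\mathcal E$ is the Laplace transform of a compactly supported measure, so it is entire. The identity extends to the plane minus the poles of $f$.

Near its simple pole $\mathrm i\pi$, the function $f$ takes every large value. Comparing pole orders shows that $\mathcal E$ is a polynomial, of degree exactly 2 if $\beta_2\ne0$ and exactly 1 otherwise. Now let $z\to+\infty$, where $f\sim-z/\lambda$. The right side is $O(z)$ in the first case and tends to zero in the second. Both cases are contradictory.

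For part 2, suppose a signed measure $\varphi$ annihilates the given functions. By analyticity, $\int e^{f(\sigma z)}d\varphi(\sigma)=0$ for all real $z$. Every even Taylor coefficient of $e^f$ at zero is nonzero, since $e^{f(\mathrm iy)}=\exp(y\tan(y/2)/\lambda)$ has positive even coefficients. Hence all even moments of $\varphi$ vanish, and $\varphi=0$. ∎

## B An Oscillator and Its Followers

Let $V$ be a polynomial field, and put $k(s)=1-4(s-1)+12(s-1)^2>0$. Consider scalars $c,\bar c,s$ and vectors $d,\bar d,r\in\mathbb R^m$ with $\|r\|\le1$, governed by
$$\dot c=-\omega^2k(s)\bar c,\qquad \dot d=K(\bar cV(r)-\bar d),\qquad \dot r=0,\tag{4}$$
$$\dot{\bar c}=c-\bar c,\qquad \dot s=c^2-s,\qquad \dot{\bar d}=d-\bar d.\tag{5}$$

**Lemma 3.** *For every small $\varepsilon_1>0$, there are $\omega,K,\varepsilon_2>0$ and compact sets of states $\mathcal T'\subset\mathcal T$ such that:*

1. *$\mathcal T'$ contains a state for each $r$, and $\mathcal T$ contains a neighborhood of $\mathcal T'$ relative to $\{\|r\|\le1\}$.*
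2. *While $\|r\|\le1$, neither set can be left by a Lipschitz path that satisfies (5) exactly and (4) with errors at most $\varepsilon_2$.*
3. *On $\mathcal T$, we have $|c|\le2$, $|\bar c|\le\varepsilon_1$, $|s-1|\le2\varepsilon_1$ and $\|d-cV(r)\|\le2\varepsilon_1$.*

*Proof.* **The oscillator.** Put $\psi=-k'/k$, so that $\psi(1)=4$ and $\psi'(1)=-8$. Introduce polar coordinates by
$$c=\sqrt{2E}\cos\phi,\qquad \omega\sqrt{k(s)}\,\bar c=\sqrt{2E}\sin\phi.$$
Without errors, (4) and (5) give
$$\dot s=2E\cos^2\phi-s,\qquad \dot E=-2E\sin^2\phi\,\big(1+\tfrac12\psi(s)\dot s\big),$$
$$\dot\phi=\omega\sqrt{k(s)}-\sin\phi\cos\phi\,\big(1+\tfrac12\psi(s)\dot s\big).$$

Write $\Xi=(E-1,s-1)$ and $\dot\Xi=P(\Xi,\phi)$, and restrict to $\|\Xi\|\le1/2$. The function $P$ does not depend on $\omega$. Its average over $\phi$ is
$$P_{\rm av}=\big(E[-1+\psi(s)(s/2-E/4)],\ \ E-s\big).$$
This vanishes at $\Xi=0$, where its Jacobian is $\begin{pmatrix}-1&0\\1&-1\end{pmatrix}$. The quadratic form of this matrix is at most $-\frac12\|\Xi\|^2$.

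Define
$$\tilde\Xi=\Xi-\frac1{\omega\sqrt{k(s)}}\int_0^\phi\big(P(\Xi,\phi')-P_{\rm av}(\Xi)\big)d\phi'.$$
The correction is periodic in $\phi$ and has size $O(1/\omega)$. Differentiating, now with errors allowed, gives $\dot{\tilde\Xi}=P_{\rm av}(\Xi)+O(\omega^{-1}+\varepsilon_2)$. Hence, with absolute constants,
$$\tfrac d{d\tau}\|\tilde\Xi\|\le-\tfrac12\|\tilde\Xi\|+O\big(\|\tilde\Xi\|^2+\omega^{-1}+\varepsilon_2\big).$$
For large $\omega$ and small $\varepsilon_2$, this is negative whenever $\|\tilde\Xi\|\in[\varepsilon_1/2,2\varepsilon_1]$. We also take $\omega$ so large that $\|\Xi-\tilde\Xi\|\le\varepsilon_1$ and $|\bar c|\le\varepsilon_1$.

**The followers.** Put $v=-\omega^2k(s)\bar c$. By (5), both $v$ and $\dot v$ are bounded independently of $K$. Define
$$e=d-cV(r),\qquad e'=\sqrt K\,(\bar d-\bar cV(r))+vV(r)/\sqrt K.$$
Then
$$\dot e=-\sqrt Ke'+O_K(\varepsilon_2),\qquad \dot e'=\sqrt Ke-e'+(v+\dot v)V(r)/\sqrt K+O_K(\varepsilon_2).$$
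For $K\ge1$, let
$$Q=\|e\|^2+\|e'\|^2-e^\top e'/\sqrt K\ \ge\ \tfrac12(\|e\|^2+\|e'\|^2).$$
Direct differentiation gives
$$\dot Q\le-Q+\sqrt Q\,\big(O(K^{-1/2})+O_K(\varepsilon_2)\big).$$
Take $K$ large and then $\varepsilon_2$ small. Then $\dot Q<0$ whenever $\sqrt Q\in[\varepsilon_1/2,2\varepsilon_1]$.

Let $\mathcal T'$ and $\mathcal T$ be the sets where $\max(\|\tilde\Xi\|,\sqrt Q)$ is at most $\varepsilon_1/2$ and $\varepsilon_1$, respectively. For each $r$, the state with $\Xi=0$, $\phi=0$ and $e=e'=0$ lies in $\mathcal T'$. The other claims follow from the estimates above. ∎

## C Simulating a Vector Field

The memory of a path $u(\tau)$ in $B$ is $\mathsf m_\tau=\int_0^\tau e^{\tau'-\tau}[u(\tau')]\,d\tau'$. Its mass is $\theta=1-e^{-\tau}$, and every moment satisfies $\dot{\overline\phi}=\phi(u)-\overline\phi$. For a small $\zeta>0$, we use the coordinates
$$u=(c,\ \zeta^2d,\ r-r^\circ).$$

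**Lemma 4.** *Given $V,r^\circ,\varepsilon$ as in Theorem 1, there are $\zeta\le1/2$, $\tau_1$ and $G\in\mathcal F$ with the following property. Let $u$ be a Lipschitz path in $B$, on a finite or infinite interval, with $u(0)=0$ and*
$$\|\dot u-G(\mathsf m_\tau)\|\le\zeta^4\quad\text{a.e.}\tag{6}$$
*Then $\|u\|\le4$ throughout, and $\overline{c^2}-\bar c^{\,2}\ge3/4$ for $\tau\ge\tau_1$. Moreover, $\|r(\tau)-\rho(\zeta^3\tau)\|\le\varepsilon/2$ for some $\varepsilon$-trajectory $\rho$.*

*Proof.* Decrease $\varepsilon$ so that $r^\top V(r)\le-2\varepsilon$ on the sphere. Replace $V$ by a polynomial within $\varepsilon/2$ of it. It now suffices to produce an $\varepsilon/2$-trajectory of the polynomial. Let $V_{\max}$ be its maximum norm on the ball. Apply Lemma 3 with $\varepsilon_1\le1/10$ and $(6+4V_{\max})\varepsilon_1\le\varepsilon/4$.

**The force.** Let $G$ be the sum of the following four members of $\mathcal F$.

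- A force on $c$ alone, built from $\Psi=c^2,c^4,c^6$ by Lemma 1(2, 4), which equals $-\omega^2k(\overline{c^2})\bar c$ when $\theta=1$.
- The force $\langle\nabla_u\Psi_1\rangle$, where $\Psi_1=\zeta^4K(c\,d^\top V(r)-\|d\|^2/2)$. We use a bracket from Lemma 1(3) in each degree.
- The force $\langle\nabla_u\Psi_2\rangle'$, where $\Psi_2=\zeta^3c\,d^\top(r-r^\circ)$. Here $\langle\cdot\rangle'$ is a bracket of degree 2 that equals the covariance when $\theta=1$.
- A start-up force $(q_c(\theta),\zeta^2q_d(\theta),0)$, with $q=(q_c,q_d)$ chosen below.

The brackets and $q$ do not depend on $\zeta$, which is chosen last. The $O(\cdot)$ constants in this proof do not depend on $\zeta$, the path or the time. We argue up to the first exit from the region
$$|c|<3,\qquad\|d\|<2V_{\max}+2,\qquad\|r\|<1,$$
and show that there is no exit. For small $\zeta$, this region lies in $\{\|u\|\le4\}$.

**The reduced equations.** By (6),
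$$\dot r=\zeta^3\langle cd\rangle'+O(\zeta^4)=O(\zeta^3).\tag{7}$$
Consequently,
$$\int\|r-r(\tau)\|\,d\mathsf m_\tau=O(\zeta^3),\qquad(1-\theta)\|r(\tau)-r^\circ\|=O(\zeta^3).$$
We may therefore replace $r$ by $r(\tau)$ inside a bracket at a cost $O(\zeta^3)$. Formula (3) gives
$$\langle cV(r)\rangle=\bar c\,V_\theta(r(\tau))+O(\zeta^3),$$
where $V_\theta$ is a polynomial with coefficients smooth in $\theta$, and $V_1=V$.

In the same way, $\langle c(r-r^\circ)\rangle'$ equals $\bar c\,(r(\tau)-r^\circ)$ times a smooth function of $\theta$, up to $O(\zeta^3)$. That function vanishes at $\theta=1$, so the whole bracket is $O(\zeta^3)$. It enters $\dot d$ with the factor $\zeta^{-1}$. Thus
$$(\dot c,\dot d)=H\big(\theta,\bar c,\dots,\overline{c^5},\bar d,r\big)+q(\theta)+O(\zeta^2).\tag{8}$$
Here $H$ is smooth and independent of $\zeta$. At $\theta=1$, it gives the first two equations of (4) with $s=\overline{c^2}$.

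**Starting the oscillator.** Take an exact solution of (4) and (5) in $\mathcal T'$ with $r=r^\circ$. Multiply its components $(c,d)$ by a smooth $[0,1]$-valued cutoff that is 0 at $\tau=0$ and 1 for $\tau\ge1$. Call the result the reference path. Its actual moments $\bar c,\overline{c^2},\bar d$ differ by $O(e^{-\tau})$ from the corresponding variables of the exact solution.

Define $q(1-e^{-\tau})$ as the velocity of the reference path minus the value of $H$ along it. Then $q(\theta)=O(1-\theta)$. So $q$ extends continuously to $[0,1]$, and Lemma 1(1) applies.

On any fixed interval $[0,\tau_0]$, apply Grönwall's inequality to (8) and the moment equations. The path and its moments stay within $O(\zeta^2)$ of the reference. Take $\tau_0$ large and then $\zeta$ small. The state at time $\tau_0$ then lies in $\mathcal T$, and afterwards (7) and (8) give (4) with errors at most $\varepsilon_2$. By Lemma 3, the state remains in $\mathcal T$. This excludes an exit through $c$ or $d$.

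**The slow motion.** For $\tau\ge\tau_0$, we have $\langle cd\rangle'=\overline{cd}-\bar c\bar d+O(e^{-\tau})$. Lemma 3(3) and (7) give
$$\|\zeta^{-3}\dot r-V(r)\|\le(6+4V_{\max})\varepsilon_1+O(e^{\tau_0-\tau}+\zeta).$$
Choose $\tau_1\ge\tau_0$ large and $\zeta$ small, so that this is at most $\varepsilon/2$ for $\tau\ge\tau_1$.

Before $\tau_1$, the vector $r$ moves only $O(\zeta^3)$. After $\tau_1$, the inward condition keeps it off the unit sphere. Hence there is no exit. The variance bound follows from Lemma 3(3).

Finally, put $\rho(\zeta^3\tau)=r(\tau)$ for $\tau\ge\tau_1$, and extend $\rho$ backward by an exact trajectory of the polynomial. This changes the initial piece by $O(\zeta^3)$. If the path ends before $\tau_1$, use the exact trajectory from $r^\circ$. ∎

## D Proof of Theorem 1

Take $\zeta$ and $G$ from Lemma 4.

**Step 1: three lists.** For a list, $\sigma\in[0,1]$ and $u\in B$, define
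$$\Theta(\sigma,u)=\sum_l\chi_l(z_l+a_l^\top u)\,e^{f(\sigma(z_l+a_l^\top u))}.$$
Note that $\Theta(1,u)=\nu_\chi([u])+u^\top G_\chi([u])$. We concatenate three lists.

1. The first has tangential force within $\zeta^4/4$ of $G$. Let $\Sigma$ be the sum of its $|\chi_l|$. Its contributions to $\Theta$ and $\nu_\chi$ are at most $\Sigma$ in absolute value. Put $b_0=\Sigma+3$.
2. The second comes from Lemma 2(1), with $P_0=2(b_0+\Sigma+6)$ and $\varepsilon'=\zeta^4/4$. Let $\Theta_2(\sigma)$ be the maximum over $u$ of its contribution to $\Theta$. This is continuous in $\sigma$. Since a point mass has variance zero, $|\Theta_2(1)|\le6\varepsilon'\le1$.
3. The third has all $a_l=0$. By Lemma 2(2), we choose it so that its contribution to $\Theta$ is within 1 of $-\Theta_2(\sigma)$. Its normal force at $\theta=1$ is then at most 2 in absolute value.

The combined list satisfies
$$\|G_\chi-G\|\le\zeta^4/2,\qquad\Theta\le b_0-2,\tag{9}$$
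$$\nu_\chi\ge b_0+3\quad\text{whenever }\theta=1\text{ and }\overline{c^2}-\bar c^{\,2}\ge1/2.\tag{10}$$

**Step 2: the problem.** Let $\delta>0$ be small, and put $b=b_0\delta$. Let $\mu=1$ in the noiseless model and $\mu=\tanh(b/2)$ in the logistic model. Put $\varrho=\sqrt{A\mu\delta/\lambda}$. From now on, $O(\cdot)$ constants do not depend on $\delta,\mu,\alpha,n$ or $T$. We choose $\delta$ first and $c_0$ afterwards.

Define
$$\Omega=\{(1-\sigma,\ \sigma,\ \varrho u):0\le\sigma\le1,\ \|u\|\le5\sigma\},\qquad w_*=(1,0,0),\qquad w^\circ=(0,1,0).$$
On $\Omega$ we have $\|w-w_*\|\le2\sigma$. Let $\Lambda w$ be the last $m$ coordinates of $u$. Let $e_r$ be the unit vector selecting the first of them.

Let $U$ be finitely supported in $[-1,1]$, with distribution function within $\varepsilon/4$ of the uniform one. Define a random vector $\xi$ by
$$\xi=\begin{cases}\big(b,\ \operatorname{sign}(\chi_l)z_l,\ \operatorname{sign}(\chi_l)a_l/\varrho\big)&\text{with probability }\delta|\chi_l|,\\[2pt]\big(b,\ \delta^{5/4}(U-r_1^\circ),\ -\delta^{5/4}e_r/\varrho\big)&\text{with the remaining probability.}\end{cases}$$
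Call the second kind the *bulk*. Let $X=\pm\xi$ with an independent fair sign.

In either label model, $\mathbb E[YX\mid X]=\mu\xi$. Hence $\bar\ell(w;X)=1-\mu w^\top\xi$, which is constant at $w=w_*$. All scores have absolute value at most $3/4$, so (1) holds. Since $f$ is even, query weights of unlabeled examples depend on $X$ only through $\xi$.

Call a pool *good* if the frequency of each value of $\xi$ is within $\iota$ of its probability. By Hoeffding's inequality, this fails with probability exponentially small in $n$.

Fix a good pool and let $T\le\iota n$. Put $g_t=y_{i_t}x_{i_t}$, and let $\bar g_t$ be its conditional mean given the past. The weights are bounded above and below, and at most $\iota n$ examples are labeled. We can therefore choose $\iota$, depending on $\delta$, so that
$$\|\bar g_t-F(\mathsf M_t)\|\le\mu\delta^2.\tag{11}$$
The same bound holds for memoryless sampling with $F([w_t])$, and for uniform sampling with $F(0)=\mu\mathbb E\xi$. We also require the pool average of $\mu\xi$ to be within $\mu\delta^2$ of $F(0)$.

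**Step 3: parts (a) and (b).** Write $w=(1-\sigma,\sigma,\varrho\sigma u')$ with $u'\in B$. Substituting the distribution of $\xi$ gives
$$-\nabla J(w)^\top(w_*-w)=\mu\delta\sigma\big(b_0-\Theta(\sigma,u')+O(\delta^{1/4})\big),$$
$$L(w)-L(w_*)=F(0)^\top(w_*-w)=\mu\delta\sigma\big(b_0-\Theta(0,u')+O(\delta^{1/4})\big).$$
By (9), both are at least $\frac32\mu\delta\sigma$. So no $w\ne w_*$ is stationary, and $w_*$ minimizes $J$.

The robust risk is at least the pool average of $\bar\ell$, with equality at $w_*$. Therefore
$$\mathcal R(w)-\mathcal R(w_*)\ge\mu\delta\sigma.\tag{12}$$
This proves (a).

The denominator of $F$ is at most 1. So for both samplers in (b), $\bar g_t^\top(w_*-w_t)\ge\frac12\mu\delta\|w_t-w_*\|$. Since projection is nonexpansive,
$$\mathbb E\|w_{t+1}-w_*\|^2\le\mathbb E\|w_t-w_*\|^2-\eta\mu\delta\,\mathbb E\|w_t-w_*\|+\eta^2R^2.$$
Summing over $t$ and using that $\mathcal R$ is $R$-Lipschitz proves (b).

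**Step 4: the sampling noise.** For RZSG, write $w_t=(1-\sigma_t,\sigma_t,\varrho u_t)$ and $g_t=(g_t^0,g_t^1,g_t^u)$. Define
$$N_1=0,\qquad N_{t+1}=(1-\gamma)N_t+(\eta/\varrho)(g_t^u-\bar g_t^u).$$
Each $N_t$ is a weighted sum of martingale differences whose squared bounds total $O_\delta(\alpha)$. By Azuma's inequality, $\|N_t\|\le\delta$ for all $t\le T$, except with probability $CTe^{-c_0/\alpha}$.

Next let $Z_t$ be $\frac\eta2(g_t^0-g_t^1)$ minus its conditional mean, so that $|Z_t|\le2\eta$. For each starting index $i$, the process
$$\exp\Big(\frac{\mu\delta}{4\eta}\sum_{j=i}^t\big(Z_j-\tfrac12\eta\mu\delta\big)\Big)$$
is a supermartingale. The maximal inequality and a union bound give
$$\sum_{j=i}^t\big(Z_j-\tfrac12\eta\mu\delta\big)\le\delta\qquad\text{for all }i\le t\le T,\tag{13}$$
except with probability $Te^{-\mu\delta^2/(4\eta)}$. Assume both good events from now on.

**Step 5: induction.** We show that, for all $t\le T$,
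$$1-\sigma_t\le\sqrt\delta,\qquad\|u_t-N_t\|\le4.\tag{14}$$
This holds at $t=1$. Suppose it holds up to some $t<T$.

Project $w_t+\eta g_t$ onto the larger set $\{(1-\sigma,\sigma,\varrho u):\sigma\le1\}$. For small $\alpha$, (14) shows that the result lies in $\Omega$, so it equals $w_{t+1}$. Hence
$$u_{t+1}=u_t+\frac\eta\varrho g_t^u,\qquad1-\sigma_{t+1}=\Big(1-\sigma_t+\frac\eta2(g_t^0-g_t^1)\Big)_+.\tag{15}$$

Let $\mathsf m^t$ be the image of $\mathsf M_t$ under $w\mapsto u$. By (14), the $l$-th list element has weight $W_{z_l,a_l}(\mathsf m^t)+O(\sqrt\delta)$. The bulk weights and the denominator of $F$ are $1+O(\delta)$. With (11), this gives
$$\bar g_t^0-\bar g_t^1=\mu\delta\big(b_0-\nu_\chi(\mathsf m^t)+O(\delta^{1/4})\big),\qquad\bar g_t^u=\frac{\mu\delta}\varrho\big(G_\chi(\mathsf m^t)+O(\delta^{1/4})\big).\tag{16}$$

*Tangential motion.* Let $u(\tau)$ be the piecewise linear path with $u(\gamma(j-1))=u_j-N_j$ for $j\le t+1$. By the choice of $\varrho$, we have $\eta\mu\delta/\varrho^2=\gamma(1+\alpha\lambda)$. So on the $j$-th interval,
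$$\dot u=\frac\eta{\gamma\varrho}\bar g_j^u+N_j=G_\chi(\mathsf m^j)+O(\delta^{1/4}).$$
In particular, the path stays in $B$, and on this interval it is within $O(\delta+\gamma)$ of $u_j$.

The discrete masses $\gamma(1-\gamma)^i$ and the continuous masses $e^{-\gamma i}(1-e^{-\gamma})$ differ by $O(\gamma)$ in total. Thus, on the $j$-th interval, replacing $\mathsf m^j$ by $\mathsf m_\tau$ changes $G_\chi$ and $\nu_\chi$ by $O(\delta+\gamma)$. By (9), the path satisfies (6) on $[0,\gamma t]$. Lemma 4 now gives $\|u_{t+1}-N_{t+1}\|\le4$.

*Normal motion.* Normalizing $\mathsf m_\tau$ to mass 1 changes its moments and $\nu_\chi$ by $O(e^{-\tau})$. By Lemma 4 and (10), there is therefore a time $\tau_2$, independent of $\delta$, after which $\nu_\chi(\mathsf m_\tau)\ge b_0+2$.

By (16), the conditional mean of $\frac\eta2(g_j^0-g_j^1)$ is at most $-\frac12\eta\mu\delta$ once $\gamma(j-1)\ge\tau_2$. In each of the $O(1/\gamma)$ earlier rounds, it is $O(\eta\delta)$. Unrolling (15) and applying (13),
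$$1-\sigma_{t+1}=\max_{1\le i\le t+1}\sum_{j=i}^t\frac\eta2(g_j^0-g_j^1)=O(\delta)\le\sqrt\delta.$$
This completes the induction.

**Step 6: part (c).** Lemma 4 and $\|N_t\|\le\delta$ give the first inequality in (2), with $\kappa=\zeta^3$.

Put $r_t=r^\circ+\Lambda w_t$. By (14), a bulk vector has score
$$w_t^\top\xi=\delta^{5/4}\big(U-r_{t,1}+O(\delta^{1/4})\big).$$
The bulk has probability $1-O(\delta)$, and $\operatorname{err}(w_t)=\Pr(w_t^\top\xi\le0)$. This gives the second inequality in (2).

Every convex combination of the iterates has $\sigma\ge1/2$. By (12), its excess robust risk is at least $\mu\delta/2$.

For the mean iteration, (11) holds with zero error and $N_t=0$, $Z_t=0$. The same induction then runs for all $t$. ∎

## E Proof of Theorem 2

**(a)** On $[-1,1]$ we have $-1/(2\lambda)\le f\le0$ and $|f'|\le1/\lambda$. Hence $|J|\le1$ on $\Omega$, and $\nabla J$ is $(R^2/\lambda)$-Lipschitz there. Put
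$$\Delta_t=\|w_{t+1}-w_t\|\le\eta R,\qquad D_t=\sup_x\Big|\int f(w^\top x)\,d\mathsf M_t-f(w_t^\top x)\Big|.$$
The memory recursion gives $D_1\le1/(2\lambda)$ and $D_{t+1}\le(1-\gamma)D_t+R\Delta_t/\lambda$.

Let $\Gamma=\eta R^2/(\lambda\gamma)$. Since $\gamma\ge\alpha\lambda/2$, the hypothesis gives $\Gamma\le e^{-1/(2\lambda)}/3$. Unrolling the recursion and using Young's convolution inequality,
$$\sum_{t\le T}RD_t\Delta_t\le\frac\Gamma2+\frac\Gamma\eta\sum_{t\le T}\Delta_t^2.$$

Let $\beta_t=\mathbb E\,W(\mathsf M_t,X)\in[e^{-1/(2\lambda)},1]$. Then $\|\beta_tF(\mathsf M_t)+\nabla J(w_t)\|\le RD_t$. The projection inequality gives $F(\mathsf M_t)^\top(w_{t+1}-w_t)\ge\Delta_t^2/\eta$. Therefore
$$J(w_{t+1})-J(w_t)\le-\frac{\beta_t}\eta\Delta_t^2+RD_t\Delta_t+\frac{R^2}{2\lambda}\Delta_t^2.$$
Summing over $t$ gives
$$\Big(e^{-1/(2\lambda)}-\frac32\Gamma\Big)\sum_{t\le T}\frac{\Delta_t^2}\eta\le2+\frac\Gamma2,$$
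which implies the stated bound.

It follows that $\Delta_t\to0$ and $D_t\to0$. Every limit point $w$ therefore satisfies $w=\Pi_\Omega[w-\eta\nabla J(w)/\beta]$ for some $\beta>0$, so it is stationary.

**(b)** Take the problem of Corollary 1 with ratio 1 and $\varepsilon=1/4$. Let $C_\lambda$ be the square of its largest feature norm.

For a general $A$, divide the features by $\sqrt A$, and multiply $\Omega$, $w_*$ and $w^\circ$ by $\sqrt A$. The iteration with $\eta=A\alpha$ is then the original iteration multiplied by $\sqrt A$. Scores and errors are unchanged, and the stationary point is still unique. The new feature norms are at most $\sqrt{C_\lambda/A}\le R$. By (2), the iterates circle forever and do not converge. ∎
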